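\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,vlined]{algorithm2e}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{problem}{Problem}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\renewcommand{\emptyset}{\varnothing}
\newcommand{\calW}{\mathcal{W}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\calZ}{\mathcal{Z}}
\newcommand{\calK}{\mathcal{K}}
\newcommand{\calR}{\mathcal{R}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\Sph}{\mathbb{S}}
\newcommand{\sd}{\mathbin{\triangle}}

\title{Proportional Crusades with Reinfection:\\
Fairness to $\ell$ Groups within $2\ell-2$ Times the Cutwidth}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
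Dynamic curing policies for susceptible-infected-susceptible (SIS) epidemics follow a crusade, a sequence of infected sets whose largest cut, the width, governs the curing budget. The fair crusades of Yi, Shan, Wang, Par\'e, and Johansson are monotone: a cured node never returns. Without fairness constraints, monotonicity is known to cost nothing. We ask what fairness costs when nodes may return.

For a fully infected network with cutwidth $\calW$ and $\ell\ge2$ disjoint groups, we show that some crusade adds or removes one node at a time, keeps the infected fractions of all groups equal up to rounding at every step, and has width at most $(2\ell-2)\calW$. The factor is optimal for every $\ell$. A monotone crusade with the same property can need width $\Omega(\log n/\log\log n)$ on an $n$-node path with two groups, where $\calW=1$. For constant $\ell$, our crusade has polynomial length and is computed in polynomial time from an optimal ordering. If the network is also connected and its weights are at least inverse polynomial, we obtain an SIS policy with budget $O(\calW+d_{\max}\log n)$ that, with high probability, ends the epidemic in polynomial time and keeps the groups in proportion up to $O(\log n)$ nodes throughout.

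The main tool is a strengthening of the Stromquist--Woodall theorem: for $\ell$ nonatomic probability measures on a circle, the unions of at most $\ell-1$ arcs on which all measures agree contain a connected family that joins the empty set to the whole circle.
\end{abstract}

\section{Introduction}
When treatment is scarce, the order in which individuals are cured can decide whether an epidemic dies out. Drakopoulos, Ozdaglar, and Tsitsiklis~\cite{DOT14} made this precise for the Markov SIS model on a graph. Their CURE policy steers the infected set along a decreasing sequence of sets, called a monotone crusade. Apart from a logarithmic term, the budget it needs is proportional to the width of the crusade, which is the largest cut in the sequence. When all nodes start infected, the smallest possible width is the cutwidth $\calW$.

An order of small width may clear one demographic group long before it reaches another. Yi, Shan, Wang, Par\'e, and Johansson~\cite{Yi22} therefore introduced fair crusades, in which the groups are cured in proportion to their sizes between given checkpoints. For a constant number of groups, they approximate the best width with one checkpoint, and give a bi-criteria result for checkpoints that satisfy a doubling condition.

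These fair crusades inherit monotonicity from CURE. In the unconstrained problem there is a good reason for it. LaPaugh~\cite{LaP93} and Bienstock and Seymour~\cite{BS91} proved that recontamination does not help in graph searching, and so letting nodes re-enter a crusade cannot bring its width below $\calW$~\cite{DOT17}. The uncrossing proof of this fact replaces two sets by their union or intersection. These operations do not preserve group proportions, and an SIS process does allow nodes to be infected again. This suggests the question of this paper: \emph{does reinfection help a fair crusade, and what does fairness cost when reinfection is allowed?}

The question leads to a problem in fair division. Arrange the nodes around a circle in an order of small width. A union of few arcs then has a small cut, and each group defines a measure on the circle. Stromquist and Woodall~\cite{SW85} proved that for any $\ell\ge2$ nonatomic probability measures on a circle and any $\alpha\in[0,1]$, some union of at most $\ell-1$ arcs has value $\alpha$ in every measure. Austin~\cite{Aus82} gave a moving-knife procedure for exact division with two measures, and Goldberg and Li~\cite{GL22} refined the number of cuts for rational $\alpha$. These results treat each $\alpha$ separately, and the sets they give for nearby values of $\alpha$ may be far apart. A crusade must travel from the whole circle to the empty set without jumps. We are not aware of an earlier result that provides such a family for general $\ell$ with a number of arcs depending only on $\ell$.

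For monotone crusades, the closest work we know is the re-pairing game of Chistikov and Vyalyi~\cite{CV20}, in which a well-formed bracket word of length $n$ is erased one opening and one closing bracket at a time. They show that the erased set can be kept to $O(\log n)$ intervals, and that $\Omega(\sqrt{\log n/\log\log n})$ intervals are sometimes needed. Their game requires the opening bracket of each pair to lie to the left of the closing one, so their lower bound does not apply directly to crusades.

\subsection{Contributions}
We call a crusade \emph{proportional} if at every step all groups retain the same fraction of their initially infected nodes, up to rounding. Our main result determines the worst-case cost of this requirement when nodes may return. Starting from a fully infected network with $\ell$ groups, width $(2\ell-2)\calW$ always suffices. Starting from an arbitrary infected set, $2\ell-1$ times the unconstrained optimum suffices (Theorem~\ref{thm:main}). Both factors are optimal for every $\ell\ge2$ (Theorem~\ref{thm:tight}). For monotone crusades there is no bound in terms of $\ell$ alone, even on paths (Theorem~\ref{thm:monotone}). Reinfection therefore helps by an unbounded factor under fairness constraints.

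The upper bound rests on a connected version of the Stromquist--Woodall theorem (Theorem~\ref{thm:circle}). It shows that the $\ell-1$ arcs needed for a single share $\alpha$ already suffice to pass through all shares in one connected family.

For constant $\ell$, a polynomial-time algorithm converts any curing order into a proportional crusade, so approximation guarantees for the unconstrained problem carry over up to a constant factor. The crusade has polynomial length, and linear length if a small constant fraction of the infected set is allowed as error (Theorem~\ref{thm:short}). On connected networks, we show that the stochastic SIS process can be made to follow it with high probability (Theorem~\ref{thm:policy}). This policy deliberately leaves some reinfections untreated, and our bound on its extinction time is polynomial, whereas that of CURE is sublinear.

\subsection{Outline}
Section~\ref{sec:pre} gives the notation and the model, and Section~\ref{sec:form} formulates the problem. Section~\ref{sec:algo} presents the algorithm and the curing policy. Section~\ref{sec:circle} proves the connectivity theorem. Section~\ref{sec:lower} contains the lower bounds, and Section~\ref{sec:concl} lists open problems. The appendices prove two known lemmas in the form that we use.

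\section{Preliminaries}\label{sec:pre}
This section recalls the terminology of~\cite{DOT14,Yi22} and the epidemic model.

\subsection{Concepts and Notations}
Let $G=(V,E,w)$ be an undirected graph with $n\ge2$ nodes and edge weights in $[0,1]$, and let $d_{\max}$ be its largest weighted degree. A \emph{bag} is a subset of $V$. Its \emph{cut} $c(B)$ is the total weight of the edges with exactly one endpoint in $B$. An edge that leaves $B\sd B'$ must leave $B$ or $B'$, so
\begin{equation}\label{eq:sub}
c(B\sd B')\le c(B)+c(B').
\end{equation}

\begin{definition}
A \emph{monotone crusade} from a bag $A$ is a sequence of bags $q=(q_0,\dots,q_k)$ with $q_0=A$ and $q_k=\emptyset$ in which every step removes one node. Its \emph{width} is $z(q)=\max_i c(q_i)$. The \emph{impedance} $\delta(A)$ is the least width of a monotone crusade from $A$, and $\calW=\delta(V)$ is the \emph{cutwidth}.
\end{definition}

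Note that $c(A)\le\delta(A)$. The nodes are partitioned into groups $V_1,\dots,V_\ell$ with $\ell\ge2$. For the initial bag $A\neq\emptyset$ we write $k=|A|$ and $k_h=|A\cap V_h|$. In~\cite{Yi22}, a monotone crusade $q$ is called \emph{$\gamma$-fair} for checkpoints $0=\tau_0<\tau_1<\dots<\tau_s<k$ if each set $S_i=q_{\tau_i}\setminus q_{\tau_{i+1}}$ with $0\le i<s$ satisfies
\begin{equation}\label{eq:gamma}
|S_i\cap V_h|<\gamma\,\frac{k_h}{k}\,|S_i|+1\qquad\text{for all }h\in[\ell].
\end{equation}

\subsection{Epidemic Model}
Let $I(t)$ be the set of infected nodes at time $t$. A susceptible node $v$ becomes infected at rate $\sum_{u\in I(t)}w_{uv}$, so infections occur at total rate $c(I(t))$. An infected node $u$ is cured at rate $\rho_u(t)\ge0$. A controller who observes the process chooses these rates subject to $\sum_u\rho_u(t)\le r$, where $r$ is the curing budget.

\section{Problem Formulations}\label{sec:form}
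We now let a crusade move in both directions, and impose fairness at every step.

\begin{definition}
A \emph{two-way crusade} from $A$ is a sequence $p=(p_0,\dots,p_N)$ of subsets of $A$ with $p_0=A$, $p_N=\emptyset$, and $|p_{i-1}\sd p_i|=1$ for all $i\in[N]$. Its \emph{length} is $N$ and its width is $z(p)=\max_i c(p_i)$.
\end{definition}

\begin{definition}
A bag $B\subseteq A$ is \emph{proportional} if there is an $\alpha\in[0,1]$ such that
\[
\bigl|\,|B\cap V_h|-\alpha k_h\bigr|<1\qquad\text{for all }h\in[\ell].
\]
A crusade is proportional if all its bags are.
\end{definition}

Thus each group count is $\alpha k_h$ rounded up or down. Equivalently, the largest of the numbers $(|B\cap V_h|-1)/k_h$ is less than the smallest of the numbers $(|B\cap V_h|+1)/k_h$, taken over the groups that meet $A$. For two groups, a monotone crusade is proportional exactly when it is $1$-fair for every choice of a single checkpoint.

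\begin{problem}\label{prob:main}
Given $G$, the groups, and a bag $A$, find a proportional two-way crusade from $A$ of minimum width. We denote this width by $\delta^*(A)$.
\end{problem}

Without the proportionality constraint, the additional moves are of no use. The following lemma is the monotonicity theorem of graph searching, and Appendix~\ref{app:mono} gives its proof for weighted graphs.

\begin{lemma}[\cite{BS91,LaP93}]\label{lem:mono}
Every two-way crusade from $A$ has width at least $\delta(A)$.
\end{lemma}

The ratio $\delta^*(A)/\delta(A)$ therefore measures the cost of fairness alone.

\section{Curing Algorithms}\label{sec:algo}
We first construct a proportional crusade and then show how to follow it in the SIS process.

\subsection{Algorithm for Proportional Crusades}

\begin{theorem}\label{thm:main}
Given a monotone crusade $q$ from a bag $A$ of size $k$, Algorithm~\ref{alg:prop} returns in time $k^{O(\ell)}$ a proportional two-way crusade $p$ from $A$ of length at most $2k^{2\ell-2}$ such that
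\[
z(p)\le c(A)+(2\ell-2)\,z(q).
\]
Consequently,
\[
\delta(A)\le\delta^*(A)\le(2\ell-1)\,\delta(A)
\qquad\text{and}\qquad
\calW\le\delta^*(V)\le(2\ell-2)\,\calW .
\]
\end{theorem}

Let $v_1,\dots,v_k$ be the order in which $q$ removes the nodes, so that $q_i=\{v_{i+1},\dots,v_k\}$. A \emph{break} of a bag $B\subseteq A$ is an index $i\in[k-1]$ such that exactly one of $v_i$ and $v_{i+1}$ is in $B$. The algorithm searches the proportional bags with few breaks.

\begin{algorithm}[ht]
\caption{PropCrusade$(A,q,V_1,\dots,V_\ell)$}\label{alg:prop}
\SetKwInOut{Input}{Input}\SetKwInOut{Output}{Output}
\Input{a bag $A$, a monotone crusade $q$ from $A$, and the groups}
\Output{a proportional two-way crusade from $A$}
List the proportional bags $B\subseteq A$ that have at most $2\ell-2$ breaks\;
Join two listed bags if they differ in exactly one node\;
\Return a shortest path from $A$ to $\emptyset$ in the resulting graph\;
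\end{algorithm}

The difficulty is to show that the path exists. For this we pass to a continuous setting. Let $\mu_1,\dots,\mu_\ell$ be nonatomic Borel probability measures on the circle $\TT=\RR/\mathbb{Z}$, and let $\nu$ be their sum plus Lebesgue measure. We consider finite unions of arcs, identify two of them if they differ in finitely many points, and use the metric $\nu(S\sd S')$. Put
\[
m=\ell-1,\qquad \calX=\{S\subseteq\TT: S\text{ is a union of at most }m\text{ arcs}\}.
\]
Since $\nu$ is nonatomic, an arc depends continuously on its starting point and its length. Hence $\calX$ is a continuous image of $(\TT\times[0,1])^m$ and is compact. It contains $\emptyset$ and $\TT$ and is closed under complementation. We call $S\in\calX$ a \emph{consensus set} if $\mu_1(S)=\dots=\mu_\ell(S)$.

\begin{theorem}\label{thm:circle}
For any $\ell\ge2$ nonatomic Borel probability measures on $\TT$, there is a connected family $\calK\subseteq\calX$ of consensus sets that contains both $\emptyset$ and $\TT$.
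\end{theorem}

We prove Theorem~\ref{thm:circle} in Section~\ref{sec:circle}. The next lemma turns connected families into discrete walks. Partition $\TT$ into finitely many arcs, called \emph{cells}. A union of cells $U$ is a \emph{rounding} of $S\in\calX$ if $\nu(J\cap S)>0$ for every cell $J$ of $U$, and $\nu(J\setminus S)>0$ for every other cell $J$. A cell is \emph{split} by $S$ if both numbers are positive. A rounding is thus free on the split cells and agrees with $S$ on the others. A \emph{walk} is a sequence of unions of cells in which each step adds or removes one cell. A family is \emph{walk-connected} if any two of its members are joined by a walk inside it.

\begin{lemma}\label{lem:round}
Fix a partition of $\TT$ into cells.
\begin{enumerate}
\item[(a)] A set $S\in\calX$ splits at most $2m$ cells. Every rounding of $S$ lies in $\calX$ and is also a rounding of every $S'$ sufficiently close to $S$.
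\item[(b)] Let $\calK\subseteq\calX$ be connected and contain $\emptyset$ and $\TT$. For each $S\in\calK$, let $\calR(S)$ be a nonempty walk-connected family of roundings of $S$ that meets $\calR(S')$ for all $S'\in\calK$ sufficiently close to $S$. Then $\bigcup_{S\in\calK}\calR(S)$ contains a walk between $\emptyset$ and $\TT$. In particular, this holds when $\calR(S)$ consists of all roundings of $S$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) A split cell has one of the at most $2m$ endpoints of $S$ in its interior. Given a rounding $U$, choose a point inside each cell, avoiding the endpoints of $S$, that lies in $S$ if and only if the cell belongs to $U$. Going once around these points, membership in $S$ changes at most $2m$ times. Hence $U\in\calX$. The last claim holds because a rounding is defined by finitely many strict inequalities between continuous functions of $S$.

(b) Map $S\in\calK$ to the walk-connected component of $\bigcup_{S'\in\calK}\calR(S')$ that contains $\calR(S)$. This map is locally constant, so it is constant. The sets $\emptyset$ and $\TT$ are their own only roundings, so they lie in the same component. Finally, the family of all roundings of $S$ is the vertex set of a cube, and it satisfies the hypothesis by~(a).
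\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We first bound the width and the length. If $B$ has breaks $i_1,\dots,i_j$, then
\[
B=B^0\sd q_{i_1}\sd\cdots\sd q_{i_j},
\]
where $B^0=A$ if $v_1\in B$ and $B^0=\emptyset$ otherwise. By~\eqref{eq:sub}, every bag with at most $2m$ breaks has cut at most $c(A)+2m\,z(q)$. The number of such bags is $2\sum_{j\le 2m}\binom{k-1}{j}\le2k^{2m}$. This bounds the length and the running time.

It remains to show that the graph of Algorithm~\ref{alg:prop} has a path from $A$ to $\emptyset$. Divide $\TT$ into $k$ equal cells and identify them with $v_1,\dots,v_k$ in cyclic order. A union of cells that lies in $\calX$ is then a bag with at most $2m$ breaks. Let $\mu_h$ be uniform on the cells of $A\cap V_h$. If $k_h=0$, let $\mu_h$ be a copy of one of the other measures. Take $\calK$ from Theorem~\ref{thm:circle}.

For $S\in\calK$, let $\alpha=\alpha(S)$ be the common value of the measures, and let $x_i\in[0,1]$ be the fraction of cell $v_i$ covered by $S$. Then
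\begin{equation}\label{eq:frac}
\sum_{i:\,v_i\in V_h}x_i=\alpha k_h\qquad\text{for all }h\in[\ell].
\end{equation}
Let $\calR(S)$ consist of the roundings $B$ of $S$ that satisfy
\begin{equation}\label{eq:layers}
\alpha k_h-1<|B\cap V_h|\le\alpha k_h+1\qquad\text{for all }h\in[\ell].
\end{equation}
We check the hypotheses of Lemma~\ref{lem:round}(b). If group $h$ has no split cell, then $|B\cap V_h|=\alpha k_h$ for every rounding. Otherwise it has $f\ge1$ split cells, whose fractions add up to some $\sigma\in(0,f)$. By~\eqref{eq:frac}, condition~\eqref{eq:layers} says that $B$ contains $\lfloor\sigma\rfloor$ or $\lfloor\sigma\rfloor+1$ of these cells. Two consecutive layers of a cube form a connected graph, and the choices in different groups are independent. Hence $\calR(S)$ is nonempty and walk-connected.

Choosing the lower layer in every group gives a member $B\in\calR(S)$ with $|B\cap V_h|=\lfloor\alpha k_h\rfloor$ for all $h$. This $B$ satisfies both inequalities in~\eqref{eq:layers} strictly. Since $\alpha$ is continuous, Lemma~\ref{lem:round}(a) shows that $B\in\calR(S')$ for all $S'\in\calK$ close to $S$.

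Lemma~\ref{lem:round}(b) now gives a walk from $A$ to $\emptyset$ in which each bag belongs to some $\calR(S)$. Such a bag has at most $2m$ breaks. It is also proportional. Indeed, if $\alpha<1$, then both inequalities in~\eqref{eq:layers} hold strictly after a small increase of $\alpha$, and if $\alpha=1$, then the bag is $A$. So the required path exists.

The bounds on $\delta^*$ follow from Lemma~\ref{lem:mono} by taking $q$ optimal and using $c(A)\le\delta(A)$ and $c(V)=0$.
\end{proof}

\begin{remark}
For constant $\ell$, Theorem~\ref{thm:main} turns any approximation algorithm for the impedance into one for Problem~\ref{prob:main}, at the loss of a factor $2\ell-1$. The algorithm of~\cite{Yi22} gives the ratio $O(\log^2k)$. For $A=V$ and unit weights, the $O(\log n)$-approximation for cutwidth of Anand~\cite{Ana26} gives the ratio $O(\log n)$.
\end{remark}

Coarser cells give a shorter crusade of the same width. When $\ell$ and $M$ are constants, the length in the next theorem is $O(k)$.

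\begin{theorem}\label{thm:short}
Let $q$ be a monotone crusade from $A$, and let $M$ be an integer with $2\le M\le k$. There is a two-way crusade from $A$ of width at most $c(A)+(2\ell-2)z(q)$ and length at most $2M^{2\ell-2}\lceil k/M\rceil$ in which every bag $B$ has an $\alpha\in[0,1]$ with
\[
\bigl|\,|B\cap V_h|-\alpha k_h\bigr|\le(2\ell-1)\lceil k/M\rceil\qquad\text{for all }h\in[\ell].
\]
\end{theorem}

\begin{proof}
Keep the measures and the family $\calK$ of the preceding proof, but use $M$ cells, each made of at most $\lceil k/M\rceil$ consecutive nodes. Lemma~\ref{lem:round}(b) gives a walk from $\TT$ to $\emptyset$ through roundings of consensus sets. A shortest such walk has at most $2M^{2m}$ steps. Add a cell node by node, starting from an end that touches the current set if there is one, and remove a cell by the reverse procedure. Every intermediate set has as many arcs as the set before or after the step, so it has at most $2m$ breaks. It agrees with a consensus set outside at most $2m+1$ cells, and the error bound follows from~\eqref{eq:frac}.
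\end{proof}

\subsection{A Proportional Curing Policy}
A controller cannot infect a node. It can, however, wait for the node to be infected while it cures every other new infection. On a connected network this is enough to follow a two-way crusade.

\begin{theorem}\label{thm:policy}
Suppose that the edges of weight at least $w_0>0$ form a connected spanning subgraph of $G$. Let $I(0)=A$, let $p$ be the output of Algorithm~\ref{alg:prop}, and let $\theta\in(0,1)$. Suppose that
\[
r\ge 2z(p)+2(\beta+2)d_{\max},\qquad\text{where}\quad
\beta=\Bigl\lceil\log_2\frac{16\,n^{2\ell+1}}{w_0\theta}\Bigr\rceil .
\]
Then there is a curing policy under which, with probability at least $1-\theta$, the epidemic is extinct by time $16n^{2\ell-1}/(w_0\theta)$, and at every time $I(t)$ consists of a proportional bag and at most $\beta+2$ further nodes.
\end{theorem}

For $A=V$, constant $\ell$, $\theta=1/n$, and $w_0\ge n^{-O(1)}$, an optimal input order gives the sufficient budget $(4\ell-4)\calW+O(d_{\max}\log n)$. The excursion estimates below follow the analysis of CURE in~\cite{DOT14}.

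\begin{proof}
We first refine $p$ so that every added node has an infected neighbor. Suppose that $p_i=p_{i-1}\cup\{v\}$. The bag $p_{i-1}$ is nonempty because $p$ is a shortest path to $\emptyset$. Choose a path $u_0,\dots,u_j=v$ of edges of weight at least $w_0$ that meets $p_{i-1}$ only in $u_0$. Replace the step by the following steps: add $u_1$, and then, for $a=2,\dots,j$, add $u_a$ and remove $u_{a-1}$. We obtain bags $A=B_0,\dots,B_{N'}=\emptyset$ with $N'\le4n^{2\ell-1}$. Each of them is a bag of $p$ together with at most two further nodes.

Stage $i$ of the policy begins with $I(t)=B_{i-1}$ and ends when $I(t)=B_i$. Let $D(t)=I(t)\setminus B_i$. If $D(t)$ is nonempty, the whole budget goes to one of its nodes. Otherwise no node is treated, and we call the policy \emph{idle}. We declare \emph{failure} and stop the analysis if $|D(t)|$ reaches $\beta$.

No node of $B_i$ is cured in stage $i$, so $I(t)\cap B_i$ is either $B_{i-1}$ or $B_i$. Until failure, $I(t)$ is therefore a bag of $p$ together with at most $\beta+2$ nodes, and~\eqref{eq:sub} gives
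\[
c(I(t))\le z(p)+(\beta+2)d_{\max}\le r/2 .
\]

An \emph{excursion} is a period within a stage that starts with $|D(t)|=1$ and lasts until $|D(t)|\in\{0,\beta\}$. During an excursion, $|D(t)|$ falls at rate $r$ and rises at rate at most $r/2$. Hence $|D(t)|+rt/2$ and $2^{|D(t)|}$ are supermartingales. By optional stopping, conditionally on the past, an excursion has expected duration at most $2/r$ and ends in failure with probability at most $2^{1-\beta}$.

A stage that removes a node is a single excursion, and $2/r\le2/w_0$ because $r\ge d_{\max}\ge w_0$. In a stage that adds a node $v$, idle periods alternate with excursions. While the policy is idle, $v$ is infected at rate at least $w_0$, and this event ends the stage. The expected total idle time is thus at most $1/w_0$. During idle time, excursions start at rate at most $c(B_{i-1})\le\min\{r/2,n^2\}$. Their expected number is at most $\min\{r/2,n^2\}/w_0$, and their expected total duration is at most $1/w_0$.

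Every stage therefore has expected duration at most $2/w_0$ and fails with probability at most $2^{1-\beta}n^2/w_0$. The total failure probability is at most $8n^{2\ell+1}2^{-\beta}/w_0\le\theta/2$. The expected time until failure or extinction is at most $8n^{2\ell-1}/w_0$. By Markov's inequality, this time exceeds $16n^{2\ell-1}/(w_0\theta)$ with probability at most $\theta/2$.
\end{proof}

\section{Connectivity of Consensus Sets}\label{sec:circle}
In this section we prove Theorem~\ref{thm:circle}. Define the \emph{disagreement} of a finite union of arcs $S$ by
\[
\Phi(S)=\bigl(\mu_1(S)-\mu_\ell(S),\dots,\mu_m(S)-\mu_\ell(S)\bigr)\in\RR^m .
\]
The map $\Phi$ is additive on disjoint sets, $\Phi(\TT)=0$, and $\|\Phi(S)-\Phi(S')\|_\infty\le\nu(S\sd S')$. Let
\[
\calZ_\varepsilon=\{S\in\calX:\|\Phi(S)\|_\infty\le\varepsilon\}.
\]
We call $\varepsilon\ge0$ \emph{feasible} if $\emptyset$ and $\TT$ lie in the same connected component of $\calZ_\varepsilon$. Our goal is to show that $0$ is feasible.

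Stromquist and Woodall~\cite{SW85} reach a prescribed share by repeatedly bisecting one consensus set, keeping the half with fewer arcs, and taking complements. We apply bisection and complementation to a whole path from $\emptyset$ to $\TT$, in order to halve its disagreement. The two halves of the path start at $\emptyset$ and end at complementary sets. After one of them is complemented, they join into a new route from $\emptyset$ to $\TT$. This requires \emph{both} halves to have at most $m$ arcs, and the bisections to form a connected family. For the second requirement we use the Borsuk--Ulam theorem with a parameter. It is a special case of a result of Schick, Simon, Spie\.z, and Toru\'nczyk, and Appendix~\ref{app:bu} recalls the standard proof of this case.

\begin{lemma}[\cite{SSST11}]\label{lem:bu}
Let $F:[0,1]\times\Sph^j\to\RR^j$ be continuous, with $F(t,-y)=-F(t,y)$. Then $F^{-1}(0)$ has a connected subset that meets both $\{0\}\times\Sph^j$ and $\{1\}\times\Sph^j$.
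\end{lemma}

Before bisecting a set, we open the circle at a point that does not create too many intervals. Call $b\in\TT$ a \emph{base point} of $S\in\calX$ if cutting the circle at $b$ turns $S$ into a union of at most $m$ intervals. Represent $S$ by disjoint closed arcs of positive length, or by $\TT$ itself. The following facts are immediate.
\begin{itemize}
\item[(B1)] Every point that is not interior to $S$ is a base point.
\item[(B2)] If $S=\TT$ or $S$ has fewer than $m$ arcs, then every point is a base point. Otherwise no interior point is.
\end{itemize}
In particular, if $S\ne\TT$, then any base point can be moved through base points to a point that is not interior to $S$.

\begin{lemma}\label{lem:path}
Let $\varepsilon$ be feasible and $\varepsilon'>\varepsilon$. There are continuous maps $U:[0,1]\to\calZ_{\varepsilon'}$ and $b:[0,1]\to\TT$ such that $U(0)=\emptyset$, $U(1)=\TT$, and $b(t)$ is a base point of $U(t)$ for every $t$.
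\end{lemma}

\begin{proof}
Partition $\TT$ into at least three cells, each of $\nu$-measure at most $\eta=(\varepsilon'-\varepsilon)/(2m+1)$. By Lemma~\ref{lem:round}, there is a walk from $\emptyset$ to $\TT$ through roundings of members of $\calZ_\varepsilon$, and these roundings lie in $\calZ_{\varepsilon+2m\eta}$. We perform each step of the walk continuously, changing the set only inside the cell $J$ concerned. The disagreement then stays at most $\varepsilon+(2m+1)\eta=\varepsilon'$. Suppose that the step leads from $S$ to $S'$, and that the current point $b$ is a base point of $S$.

\emph{Case 1: $S'=S\cup J$.} Since $S\neq\TT$, we first move $b$ to a point that is not interior to $S$. Choose an endpoint of $J$, taking one that lies in $S$ if possible, and fill $J$ starting from that endpoint. Every intermediate set has as many arcs as $S$ if the endpoint lies in $S$, and as many as $S'$ otherwise. So it lies in $\calX$. Once the advancing end meets $b$, let it carry $b$ along. Then $b$ is not an interior point at any time before $J$ is full, and (B1) applies. At the last moment, $b$ can become interior only if both endpoints of $J$ lie in $S$. In that case $S'=\TT$ or $S'$ has fewer arcs than $S$, and (B2) applies.

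\emph{Case 2: $S'=S\setminus J$, and some endpoint of $J$ is not interior to $S$.} Again $S\ne\TT$, and we first move $b$ to a point that is not interior to $S$. Then we empty $J$ starting from that endpoint. The number of arcs does not increase, and (B1) applies to $b$ throughout.

\emph{Case 3: $S'=S\setminus J$, and both endpoints of $J$ are interior to $S$.} Now $S=\TT$ or $S$ has fewer arcs than $S'$. By (B2), we can move $b$ to an endpoint of $J$. Then we empty $J$ starting from $b$. Every intermediate set has as many arcs as $S'$, and (B1) applies to $b$.

Concatenating these motions gives $U$ and $b$.
\end{proof}

The next lemma is the main step. It describes bisections by points of a sphere, as in~\cite{HR65,AW86}. We use one cut more than is needed to bisect $\Phi$, and spend it on forcing both halves into $\calX$. The device of adding a distance function as a coordinate comes from the constraint method of Blagojevi\'c, Frick, and Ziegler~\cite{BFZ14}. For a single necklace, splittings with balanced numbers of pieces were studied by Joji\'c, Panina, and \v{Z}ivaljevi\'c~\cite{JPZ19}. Iterated arguments with one-parameter families of fair partitions also appear in~\cite{AAK18}.

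\begin{lemma}\label{lem:halve}
If $\varepsilon$ is feasible and $\varepsilon'>\varepsilon$, then $\varepsilon'/2$ is feasible.
\end{lemma}

\begin{proof}
Take $U$ and $b$ from Lemma~\ref{lem:path}. For $t\in[0,1]$ and $y\in\Sph^{m+1}\subseteq\RR^{m+2}$, divide the circle, starting at $b(t)$, into consecutive arcs of lengths $y_1^2,\dots,y_{m+2}^2$. Let $H(t,y)$ be the intersection of $U(t)$ with the union of the arcs for which $y_i>0$. The map $H$ is continuous, because the length of an arc vanishes when its sign changes. The sets $H(t,y)$ and $H(t,-y)$ partition $U(t)$.

When the circle is cut at $b(t)$, the set $U(t)$ consists of at most $m$ intervals. The other $m+1$ division points cut these into at most $2m+1$ intervals, and each of them belongs to $H(t,y)$ or to $H(t,-y)$. Therefore
\begin{equation}\label{eq:one}
H(t,y)\in\calX\quad\text{or}\quad H(t,-y)\in\calX .
\end{equation}

Let $\kappa(S)=\min_{S'\in\calX}\nu(S\sd S')$. This function is continuous, and it vanishes exactly on the compact set $\calX$. Define $F:[0,1]\times\Sph^{m+1}\to\RR^{m+1}$ by
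\[
F(t,y)=\Bigl(\Phi(H(t,y))-\Phi(H(t,-y)),\ \kappa(H(t,y))-\kappa(H(t,-y))\Bigr).
\]
By Lemma~\ref{lem:bu}, there is a connected set $\Gamma\subseteq F^{-1}(0)$ that contains points $(0,y^0)$ and $(1,y^1)$.

Let $(t,y)\in\Gamma$. The two values of $\kappa$ are equal, and one of them is zero by~\eqref{eq:one}. Hence both $H(t,y)$ and $H(t,-y)$ lie in $\calX$. The two values of $\Phi$ are also equal, and their sum is $\Phi(U(t))$. Hence both sets lie in $\calZ_{\varepsilon'/2}$. Their complements do as well, since $\calX$ is closed under complementation and $\Phi(\TT\setminus S)=-\Phi(S)$. It follows that
\[
\calK_1=\{H(t,y):(t,y)\in\Gamma\}
\qquad\text{and}\qquad
\calK_2=\{\TT\setminus H(t,-y):(t,y)\in\Gamma\}
\]
are connected subsets of $\calZ_{\varepsilon'/2}$. Since $U(0)=\emptyset$, the point $(0,y^0)$ gives $\emptyset\in\calK_1$ and $\TT\in\calK_2$. Since $U(1)=\TT$, we have $H(1,y^1)=\TT\setminus H(1,-y^1)$, so the two families intersect. Their union is connected and contains $\emptyset$ and $\TT$.
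\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:circle}]
The arcs $[0,t]$ with $t\in[0,1]$ show that $1$ is feasible. By Lemma~\ref{lem:halve}, the number $\varepsilon_j=(2/3)^j$ is feasible for every $j\ge0$. The components of $\emptyset$ in the compact spaces $\calZ_{\varepsilon_j}$ form a decreasing sequence of compact connected sets, each containing $\TT$. The intersection of such a sequence is connected. It contains $\emptyset$ and $\TT$, and it lies in $\calZ_0$.
\end{proof}

\begin{remark}
Applying the intermediate value theorem to $\mu_1$ on $\calK$ recovers the Stromquist--Woodall theorem. The same argument applies to any continuous function $g:\calX\to\RR$, which need not be additive or monotone: every value between $g(\emptyset)$ and $g(\TT)$ is attained on a consensus set with at most $\ell-1$ arcs.
\end{remark}

\section{Lower Bounds}\label{sec:lower}
We show that the factors in Theorem~\ref{thm:main} are optimal, and that the theorem fails for monotone crusades. Both examples are paths with unit weights, for which $\calW=1$.

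\subsection{Optimality of the Factors}
The first example is a discrete form of the interleaving construction used for lower bounds in consensus division~\cite{SW85,GL22}.

\begin{theorem}\label{thm:tight}
For every $\ell\ge2$, there is a path with $\ell$ groups for which $\delta^*(V)=(2\ell-2)\calW$. There is also a path with $\ell$ groups and a bag $A$ for which $\delta(A)=1$ and $\delta^*(A)=2\ell-1$.
\end{theorem}

\begin{proof}
Let every group have $3\ell$ nodes, and divide $V_\ell$ into triples $T_1,\dots,T_\ell$. Arrange the nodes on a path in the order
\[
T_1,\ V_1,\ T_2,\ V_2,\ \dots,\ V_{\ell-1},\ T_\ell .
\]
Since the groups have equal sizes, the group counts of a proportional bag differ by at most one. Every proportional two-way crusade from $V$ has a bag $B$ that omits exactly two nodes of $V_\ell$. This bag contains a node of every triple and omits a node of every other group. So $c(B)\ge2\ell-2$.

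For the second claim, let $A$ consist of the same nodes, and attach one more node, outside $A$, before $T_1$. Curing from left to right gives $\delta(A)=1$. The bag $B$ now has one more cut edge, between the new node and its first node in $T_1$. In both cases Theorem~\ref{thm:main} gives the matching upper bound.
\end{proof}

\subsection{Monotone Crusades}
The second example places runs of one group at many scales, as do the words in~\cite{CV20}. It uses only a weak consequence of fairness.

\begin{theorem}\label{thm:monotone}
For all integers $K,L\ge1$, there is a path on $n=2(4KL^2)^L$ nodes with two groups of equal size and the following property. Every monotone crusade from $V$ that never removes more than $K$ nodes of $V_1$ in a row has width at least $L$. For constant $K$, this width is $\Omega(\log n/\log\log n)$.
\end{theorem}

With two equal groups, a proportional monotone crusade satisfies the hypothesis for $K=2$. A $\gamma$-fair crusade with $\gamma<2$ satisfies it for $K=2\tau$ if the checkpoints are the multiples of an integer $\tau\ge2/(2-\gamma)$, because~\eqref{eq:gamma} then forces a node of $V_2$ into every $S_i$. On the same paths, Theorem~\ref{thm:main} gives a proportional two-way crusade of width at most $2$.

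\begin{proof}
Call the nodes of $V_1$ red and those of $V_2$ blue, and put $Q=4KL^2$. Start with blue nodes numbered $1,\dots,Q^L$. If the largest power of $Q$ dividing $i$ is $Q^j$ with $j\ge1$, insert after blue node $i$ a \emph{block of level $j$}, consisting of $Q^j/L$ red nodes. Each of the $L$ levels contributes at most $Q^L/L$ red nodes. Add red nodes at the left end until the two groups have equal size.

Suppose that a crusade $q$ satisfies the hypothesis and has width at most $L-1$. For a block $D$, let $a(D)$ and $e(D)$ be the first and last steps at which a node of $D$ is removed. Every block has at least two nodes, so $a(D)<e(D)$. For $a(D)\le i<e(D)$, the bag $q_i$ cuts an edge inside $D$.

We claim that for every block $D$ of level $j\ge2$ there is a block $D'$ of level $j-1$ with $a(D)<a(D')$ and $e(D')<e(D)$. Steps $a(D),\dots,e(D)$ remove at least $4KLQ^{j-1}$ red nodes, in runs of at most $K$. The set $P=q_{a(D)}\setminus q_{e(D)-1}$ of nodes removed strictly between these two steps therefore contains at least
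\[
4LQ^{j-1}-1\ge3LQ^{j-1}
\]
blue nodes. By~\eqref{eq:sub} we have $c(P)\le2L-2$, so $P$ consists of at most $L$ subpaths. One of them contains $3Q^{j-1}$ consecutively numbered blue nodes. The first $2Q^{j-1}$ of these numbers include two consecutive multiples of $Q^{j-1}$, and one of the two is not a multiple of $Q^j$. The block that follows this blue node has level $j-1$ and lies inside the subpath. This proves the claim.

Start from the block of level $L$ and apply the claim $L-1$ times. We obtain disjoint blocks $D_L,\dots,D_1$ with nested time intervals. The bag $q_{a(D_1)}$ cuts an edge inside each of them, so its cut is at least $L$, a contradiction.
\end{proof}

\section{Conclusion}\label{sec:concl}
Monotonicity is free for unconstrained crusades, but it can increase the width of a proportional crusade by an unbounded factor. When nodes may return, the worst-case cost of proportionality at every step is exactly $2\ell-2$ for a fully infected network, and exactly $2\ell-1$ for a general initial bag. The saving comes from letting cured individuals be infected again. It shows which widths are compatible with equal prevalence, and also that equal prevalence by itself does not protect individuals from repeated infection.

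Two problems remain open. The first is whether an exactly proportional crusade of width $O(\ell\calW)$ can always have nearly linear length. Our bound is $2n^{2\ell-2}$, and Theorem~\ref{thm:short} reaches linear length only with an error. The second is whether a proportional crusade whose width is $O(\ell)$ times that of a given order exists and can be found with length and running time polynomial in both $n$ and $\ell$.

\appendix
\section{Proof of Lemma~\ref{lem:mono}}\label{app:mono}
We use the uncrossing argument of Bienstock and Seymour~\cite{BS91}. Suppose that there is a two-way crusade from $A$ of length $N$ and width $z$. Consider all sequences $A=p_0,\dots,p_N=\emptyset$ of subsets of $A$ with $|p_{i-1}\setminus p_i|\le1$ and $c(p_i)\le z$ for all $i$. Choose one that minimizes $\sum_i c(p_i)$ and, subject to this, $\sum_i|p_i|$.

Suppose that $p_i\not\subseteq p_{i-1}$. Then $2\le i\le N-1$. The condition on consecutive differences is preserved if we replace $p_i$ by $p_{i-1}\cap p_i$, and also if we instead replace $p_{i-1}$ by $p_{i-1}\cup p_i$. The first replacement makes a bag smaller, so minimality gives $c(p_{i-1}\cap p_i)>c(p_i)$. Since $c$ is submodular, it follows that $c(p_{i-1}\cup p_i)<c(p_{i-1})$, and the second replacement contradicts minimality. The sequence is therefore decreasing. Deleting repeated bags gives a monotone crusade of width at most $z$. \qed

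\section{Proof of Lemma~\ref{lem:bu}}\label{app:bu}
Maps that are odd in $y$ are the sections of a vector bundle of rank $j$ over $[0,1]\times\RR\mathrm{P}^j$. Given $\eta>0$, choose a smooth section within $\eta$ of $F$ that is transverse to the zero section, also when restricted to the boundary. Its zero set is a compact one-dimensional manifold whose boundary consists of its points over $t=0$ and $t=1$.

The parity of the number of zeros of a transverse section over $\RR\mathrm{P}^j$ does not depend on the section, and the section $y\mapsto(y_1,\dots,y_j)$ has exactly one zero. The manifold thus has an odd number of boundary points over $t=0$, and one of its arcs joins $t=0$ to $t=1$. Lift this arc to $[0,1]\times\Sph^j$. We obtain a compact connected set that meets both ends and on which $\|F\|\le\eta$. As $\eta\to0$, a subsequence of these sets converges in the Hausdorff metric. The limit is connected, meets both ends, and lies in $F^{-1}(0)$. \qed

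\end{document}
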